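\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}

\title{A Phase Transition for Occupancy Games with Exploring Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-backward iteration is an inexpensive way to predict the behavior of Boltzmann agents that interact through their occupancy measures. Etesami and Straehle proved that it converges when the Lipschitz constant $L$ of the interaction is exponentially small in the horizon $T$. We determine how far this condition can be relaxed, in the worst case over all finite state and action spaces. Let $b$ be the inverse temperature $\beta$ times the range of returns allowed by the per-step reward bounds. There is an explicit constant $b_*\approx3.143$ such that the largest admissible $\beta L$ has order $T^{-1}$ for fixed $b<b_*$, has order $T^{-4/3}$ at $b=b_*$, and is $e^{-\Theta(T)}$ for fixed $b>b_*$. The transition takes place in a window of width $T^{-1/3}$, and just above it the exponential rate has order $(b-b_*)^3$. For every $b>b_*$ and all large $T$, we also construct two-agent games in which an exponentially weak linear collision penalty produces two equilibria at constant distance.
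\end{abstract}

\section{Introduction}

Agents that share a road or a warehouse often affect each other only by being at the same place at the same time. Each agent can then plan against the occupancy measures of the others and ignore the joint state. Etesami and Straehle \cite{ES} built a model on this observation. Their agents choose actions from the Boltzmann distribution of their Q-functions, and value a state by the Boltzmann \emph{average} of its Q-function. The algorithm MGE-FB solves the model by alternating a forward pass for the occupancy measures with a backward pass for the Q-functions.

Theorem 3 of \cite{ES} guarantees convergence when
\begin{equation}\label{eq:ES}
2LT\le \xi\, e^{-\beta(T+1)\xi},
\end{equation}
where $L$ is the Lipschitz constant of the interaction and $\xi$ bounds the absolute return. At any fixed value of $\beta\xi$, this allows only interactions that are exponentially weak in the horizon. Is the exponential produced by the proof, or by the model?

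The answer depends on the single number $b=2\beta\xi$. Below a critical value, the exponential can be removed entirely. Above it, the exponential is needed even for uniqueness of the solution, so a different algorithm would not help.

The cause is the Boltzmann average. Slightly improving a poor action makes the agent choose it more often, and this can lower the value of the state. A chain of such decisions can amplify a small change of the rewards. However, the expected return is a bounded martingale along the chain, and amplification stops when this martingale reaches an end of its range. The critical value is the length of the range at which the two effects balance.

\paragraph{Contributions:}
All thresholds below refer to the worst case over finite state and action spaces.
\begin{itemize}
\item We identify the critical value $b_*$ through a scalar differential equation.
\item We find the largest admissible interaction up to absolute constants for all $b\le b_*$, and up to absolute constants in the prefactor and the exponent for $b_*\le b\le b_*+1$ (Theorem \ref{thm:main}).
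\item When $b$ and $T$ both grow, we find the leading term of its logarithm (Theorem \ref{thm:large}).
\item For every $b>b_*$ and large $T$, we obtain well separated solutions with the linear penalty used in \cite{ES} and an action set that does not depend on $T$ (Theorem \ref{thm:linear}).
\end{itemize}

\section{Related Works}

Littman \cite{Lit} observed that the Boltzmann average is not a non-expansion. Asadi and Littman \cite{AL} gave a discounted single-agent problem on which it has two fixed points, and \cite{SPC,Pan} bound the error of the corresponding value iteration. In our finite-horizon setting, the backward pass of a single agent always has exactly one output. What matters is the sensitivity of that output after many steps. As we show, individual steps can be expanding while their composition has a Lipschitz constant independent of the horizon.

Occupancy games are close to finite mean-field games. Cui and Koeppl \cite{CK} prove contraction at high temperature for Boltzmann policies based on optimal or entropy-regularized values. Our games use the left--right oscillation of their introductory example. The mean-field model closest to ours is the logit $Q^\pi$RE of Eich et al.\ \cite{Eich}, which also evaluates the Boltzmann policy itself. They show that fixed-point iteration converges at sufficiently high temperature. Contraction conditions for regularized games with discounting are developed in \cite{ABS,YAB}, including conditions that do not depend on the horizon. All of these are sufficient conditions, and they do not locate a transition in the range of the return.

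Our upper bound on the sensitivity follows Burkholder's method of special functions \cite{Bur}, although we have not seen our special function elsewhere. The passage from values to occupancy measures uses a telescoping of variances that is familiar from reinforcement learning \cite{AMK} and from quadratic backward stochastic equations \cite{Tev}.

\section{Preliminaries}

\paragraph{Occupancy Game:}
There are $M\ge2$ agents with a common finite state space $\mathcal X$, finite action set $\mathcal A$ and transition kernel $P$. Agent $i$ has a given initial state, a reward $R_i$ and a final reward $R_{i,F}$. We write $O_i^\tau$ for the law of its state at time $\tau$, and $O_{-i}^\tau$ for the laws of its opponents. A \emph{solution} is a family of Q-functions and occupancy measures such that, for $0\le\tau<T$,
\begin{align}
&Q_i^\tau(x,a)=R_i(x,a)+\Psi\big(O_{-i}^\tau(x)\big)+\sum_{x'}P(x'|x,a)V_i^{\tau+1}(x'),\label{eq:back}\\
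&\pi_i^\tau(a|x)\propto e^{\beta Q_i^\tau(x,a)},\qquad V_i^\tau(x)=\sum_a\pi_i^\tau(a|x)Q_i^\tau(x,a),\qquad V_i^T=R_{i,F},\notag\\
&O_i^{\tau+1}(x')=\sum_{x,a}O_i^\tau(x)\pi_i^\tau(a|x)P(x'|x,a).\label{eq:for}
\end{align}
MGE-FB starts from arbitrary Q-functions. In each round, it computes all occupancy measures by \eqref{eq:for} and then all Q-functions by \eqref{eq:back}.

\paragraph{Admissible Interaction:}
We keep the assumptions of \cite{ES}: $\|R_i\|_\infty,\|R_{i,F}\|_\infty\le\omega$, $\|\Psi\|_\infty\le\varphi$, and
\[
\|\Psi(O_{-i})-\Psi(\overline O_{-i})\|_\infty\le L\max_{j\ne i}\|O_j-\overline O_j\|_1 .
\]
Let $\xi=(T+1)(\omega+\varphi)$. Define $\ell(T,b)$ as the supremum of the numbers $l$ with the following property: every game with horizon $T$, $2\beta\xi\le b$ and $\beta L\le l$ has exactly one solution, and MGE-FB converges to it from every initialization.

The function $\ell$ is nonincreasing in $b$. It describes the best possible theorem in terms of the parameters of \eqref{eq:ES}. With $b=2\beta\xi$, condition \eqref{eq:ES} itself reads $\beta L\le\frac{b}{4T}e^{-(T+1)b/2}$.

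\section{The Largest Admissible Interaction}

\subsection{The Transition}

Let $s_0\in(1,2)$ be the root of $(s-1)e^s=1$, and let $y$ solve
\begin{equation}\label{eq:ode}
y'(s)=\frac{s\,(1-y)}{s-y},\qquad y(s_0)=0,\qquad s_0\le s\le2 .
\end{equation}
With $y_*=y(2)$, the critical value is
\begin{equation}\label{eq:bstar}
b_*=4-\frac{y_*^2}{1-y_*}.
\end{equation}
Numerical integration gives $y_*\approx0.592$ and $b_*\approx3.143$. The proofs, which are in the Supplementary Materials, do not use these decimals.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $T\ge3$.
\begin{enumerate}
\item[(i)] If $0<b\le b_*$, then
\[
c\,\frac{b_*-b+T^{-1/3}}{T}\le\ell(T,b)\le C\,\frac{b_*-b+T^{-1/3}}{T}.
\]
\item[(ii)] If $b=b_*+\delta$ with $0\le\delta\le1$, then
\[
c\,T^{-4/3}e^{-C\delta^3T}\le\ell(T,b)\le C\,T^{-4/3}e^{-c\delta^3T}.
\]
\end{enumerate}
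The upper bounds are witnessed by two-agent games that have at least three solutions and on which MGE-FB has a cycle of period two. These games use a clipped linear penalty $\Psi$, and their state and action spaces may depend on $T$ and $b$.
\end{theorem}

In particular, the same estimates hold if $\ell$ is defined by uniqueness alone.

The exponents have the following origin. The extremal chain raises the expected return in small steps of size about $1/N$ and occasionally lets it drop by a large amount. Each step gains a factor $1+\Theta(\delta/N)$ from the excess range $\delta$ and loses a factor $1-\Theta(1/N^2)$ from the discretization. The best choice of $N$ gives a gain $1+\Theta(\delta^2)$. Rewards are bounded per step, so the excess range is used up after about $\delta T$ steps. The total exponent is therefore of order $\delta^3T$.

\begin{remark}
The log-sum-exp value $V=\beta^{-1}\log\sum_ae^{\beta Q}$ is an alternative that \cite{ES} considers and sets aside because of its bias. With that value, the proof of Lemma \ref{lem:contr} gives contraction whenever $\sqrt2\,\beta LT<1$, for every $b$. The transition is thus a consequence of the Boltzmann average.
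\end{remark}

\subsection{Large Range}

\begin{theorem}\label{thm:large}
For all $T\ge1$ and $b>0$, we have $1/\ell(T,b)\le(b+2)T(1+b)^T$. If $T\to\infty$ and $b\to\infty$, then $\log(1/\ell(T,b))=(1+o(1))\,T\log b$.
\end{theorem}

If $\beta(\omega+\varphi)$ is held fixed, then $b$ is proportional to $T+1$. Condition \eqref{eq:ES} then asks for $\beta L\le e^{-\Theta(T^2)}$, whereas the true threshold is $T^{-(1+o(1))T}$. A sufficient condition of this order is already implicit in an intermediate step of the proof in \cite{ES}. The new part of Theorem \ref{thm:large} is that it cannot be improved.

\section{Special Setting: Linear Collision Penalty}

The driving experiment of \cite{ES} uses a penalty that is linear in the occupancy measures. One might hope that this choice behaves better, or that the solutions created by a weak interaction are too close to be distinguished. The next result excludes both possibilities in the whole supercritical range.

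\begin{theorem}\label{thm:linear}
For every $b>b_*$, there are constants $c,C>0$ and a finite action set with the following property. For all sufficiently large $T$, there is a two-agent game with at most $CT$ states and
\[
2\beta\xi\le b,\qquad \Psi(O_j(x))=-L\,O_j(x),\qquad 0<\beta L\le e^{-cT},
\]
that has two solutions in which the laws of the first action of agent 1 are at total variation distance at least $c$. MGE-FB has a cycle of period two on this game. If $b>9/2$, two actions suffice.
\end{theorem}

By Theorem \ref{thm:main}(i), no such family of games exists for $b\le b_*$.

\section{Discussion}

The exponential factor in \eqref{eq:ES} can be replaced by a polynomial one exactly when $2\beta\xi\le b_*$. Our counterexamples are worst-case constructions with stochastic transitions, and they make no claim about typical driving scenes. We have not determined the critical value for deterministic transitions or for a prescribed number of actions. For two actions, our results place it between $b_*$ and $9/2$.

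\appendix
\section{Supplementary Materials}

Multiplying the rewards and $\Psi$ by $\beta$, we assume that $\beta=1$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{A Special Function}

The constant function $1$ solves the differential equation in \eqref{eq:ode}. Hence $y$ exists on $[s_0,2]$, is smooth and increasing, and satisfies $0\le y<1$. Moreover, $y'\le1$, so $s-y\ge s_0$. Since $s_0>5/4$,
\[
-\log(1-y_*)=\int_{s_0}^2\frac{s\,ds}{s-y}\le\frac{4-s_0^2}{2s_0}<1 .
\]
Thus $y_*<2/3$. Let $v_*=2+y_*$. Then $b_*-v_*=2-y_*/(1-y_*)>0$, and $2<v_*<b_*<4$.

Put $\bar v=(v_*+b_*)/2$, $g(v)=ve^{1-v}$ and $\kappa=g'(y_*)>0$. Define $u$ on $[0,b_*]$ by
\[
u(v)=\begin{cases}
g(v), & 0\le v\le s_0,\\
s(s-1)g'(y(s))-g(y(s)), & v=s+y(s),\ \ s_0\le s\le2,\\
\kappa\,(b_*-v), & v_*\le v\le b_*.
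\end{cases}
\]
We set $s(v)=v$ on the first piece and $s(v)=s$ on the second. Note that $\min(v,1)\le s(v)\le\min(v,2)$.

\begin{lemma}\label{lem:u}
The function $u$ is concave and has a Lipschitz derivative. It vanishes at $0$ and $b_*$, its maximum is $u(1)=1$, and $u(v)\asymp\min(v,b_*-v)$. On the second piece,
\begin{equation}\label{eq:uprime}
u'(s+y(s))=-(s-1)^2g'(y(s)).
\end{equation}
\end{lemma}

\begin{proof}
Using $g'(y)=(1-y)e^{1-y}$ and $g''(y)=(y-2)e^{1-y}$, we find
\[
\frac{d}{ds}\big[s(s-1)g'(y)-g(y)\big]+(s-1)^2g'(y)(1+y')=se^{1-y}\big[s(1-y)-(s-y)y'\big]=0 .
\]
This proves \eqref{eq:uprime}. Values and derivatives match at $s_0$ because $s_0-1=e^{-s_0}$. They match at $v_*$ because $2g'(y_*)-g(y_*)=\kappa(b_*-v_*)$. Each piece is smooth, so $u'$ is Lipschitz. The first piece is concave and the third is linear. On the second,
\[
\frac{d}{ds}\log\big[(s-1)^2g'(y)\big]=\frac{(2-s)\big(2s-(s+1)y\big)}{(s-1)(s-y)}\ge0 ,
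\]
so $u'$ is nonincreasing. The other claims follow from concavity and $u'(1)=0$.
\end{proof}

For $v,v+d\in[0,b_*]$, define the slack
\[
S(v,d)=u(v)+\big(u(v)+u'(v)\big)d-|1+d|\,u(v+d).
\]
If $\Delta$ is a mean-zero random variable with $v+\Delta\in[0,b_*]$, then
\begin{equation}\label{eq:slack}
\E\big[|1+\Delta|\,u(v+\Delta)\big]=u(v)-\E\,S(v,\Delta).
\end{equation}

\begin{lemma}\label{lem:S}
We have $S\ge0$ everywhere, and $S(v,-s(v))=0$ for $0<v\le v_*$. Moreover,
\begin{enumerate}
\item[(a)] $S(v,d)\ge c\,d^2u(v+d)$ if $v\le1$;
\item[(b)] $S(v,d)\ge c\,d^2$ if $v\ge1$ and $d\ge0$;
\item[(c)] $S(v,d)\ge c\,d^2$ if $v\ge\bar v$.
\end{enumerate}
\end{lemma}

\begin{proof}
I) Suppose that $v>1$ and $d=-s\le-1$, and put $z=v-s$. Then
\[
S(v,-s)=s\big[-u'(v)-H(z)\big],\qquad H(z)=\Big(1-\frac1{v-z}\Big)\big(u(v)+u(z)\big).
\]
Let $v\le v_*$. On $[0,v-1)$, the function $H$ is a product of positive concave functions. Hence $\log H$ is concave, with derivative
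\[
\frac{u'(z)}{u(v)+u(z)}-\frac1{s(s-1)} .
\]
If $v\le s_0$, the derivative at $z=0$ is $\frac{(v-1)e^v-1}{v(v-1)}\le0$. So the maximum of $H$ is $H(0)=(v-1)e^{1-v}=-u'(v)$. If $v\ge s_0$, the derivative vanishes at $z=y(s(v))$ by the definition of $u$. There $H=-u'(v)$ by \eqref{eq:uprime}. In both cases $S\ge0$, with equality at $s=s(v)$.

Now let $v\ge v_*$. The tangent to $u$ at $y_*$ has slope $\kappa$, and $u(v_*)+u(y_*)=2\kappa$. Hence $u(v)+u(z)\le\kappa(4-s)$, with equality only at $z=y_*$. It follows that
\[
S(v,-s)\ge\kappa s-\kappa(s-1)(4-s)=\kappa(s-2)^2 .
\]
Thus $S=0$ forces $s=2$ and $z=y_*$, that is, $v=v_*$. By compactness, $S\ge c$ when $v\ge\bar v$ and $d\le-1$.

Taking $z=0$ in $S\ge0$ gives $u'(v)\le(1/v-1)u(v)$ for $v>1$. The function $g$ satisfies this with equality, so $u\le g$ on $[0,b_*]$.

II) Suppose that $v\le1$. Then $d\ge-1$ and $u(v)+u'(v)=e^{1-v}$, so
\begin{equation}\label{eq:S1}
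S(v,d)=e^dg(v+d)-(1+d)u(v+d)\ge(e^d-1-d)\,u(v+d).
\end{equation}
This gives (a) and $S(v,-v)=0$.

III) Suppose that $v\ge1$ and $d\ge-1$. Then
\begin{equation}\label{eq:S2}
S(v,d)=(1+d)\big[u(v)+u'(v)d-u(v+d)\big]-u'(v)d^2 ,
\end{equation}
and both terms are nonnegative. If $v\ge9/8$, the second is at least $cd^2$. If $v\le9/8$ and $d\ge0$, the first is at least $cd^2$, because $u$ is concave, $u''\le-c$ on $[1,5/4]$, and $d$ is bounded. This proves (b) and completes (c).
\end{proof}

The next lemma shows that lifting $u$ by $\epsilon$ and stretching the increments by $1+\epsilon$ has only a second-order cost.

\begin{lemma}\label{lem:step}
There is an absolute $\epsilon_0\in(0,1/12]$ with the following property. Let $0<\epsilon\le\epsilon_0$, $1\le\sigma\le1+\epsilon$ and $w=u+\epsilon$. If $\E\Delta=0$ and $v+\Delta\in[0,b_*]$, then
\[
\E\big[|1+\sigma\Delta|\,w(v+\Delta)\big]\le(1+C\epsilon^2)\,w(v).
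\]
\end{lemma}

\begin{proof}
We have $|1+\sigma\Delta|\le|1+\Delta|+\epsilon|\Delta|$ and $\E|1+\Delta|=1+2\E(-1-\Delta)_+$. By \eqref{eq:slack}, the left side is at most $w(v)+\epsilon^2\E|\Delta|+I$, where
\[
I=\E\big[-S(v,\Delta)+2\epsilon(-1-\Delta)_++\epsilon|\Delta|\,u(v+\Delta)\big].
\]
Since $\E|\Delta|=2\E\Delta_+=2\E\Delta_-\le2\min(v,b_*-v)\le Cu(v)$, it suffices to prove $I\le C\epsilon^2u(v)$.

If $v\le1$, the middle term of $I$ vanishes. Lemma \ref{lem:S}(a), the bound $\epsilon|d|-cd^2\le C\epsilon^2$ and concavity give $I\le C\epsilon^2\E u(v+\Delta)\le C\epsilon^2u(v)$.

If $1\le v\le\bar v$, Lemma \ref{lem:S}(b) and $u\le1$ give $I\le\E[4\epsilon\Delta_+-c\Delta_+^2]\le C\epsilon^2$. This is enough because $u(v)\ge u(\bar v)>0$.

If $v\ge\bar v$, use Lemma \ref{lem:S}(c) and $(-1-d)_+\le d^2$. For small $\epsilon_0$, the first two terms inside $I$ sum to at most $-c\Delta^2\le-c\Delta^2u(v+\Delta)$. We conclude as in the first case.
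\end{proof}

\subsection{Sensitivity of the Two Passes}

When the occupancy measures of its opponents are fixed, an agent faces a single-agent problem with running payments $r^\tau(x,a)$, $\tau<T$, and a final payment $r^T(x)$. Adding a constant to all payments does not change the policies. We may therefore assume that all payments lie in $[0,b/(T+1)]$, and we call such a problem \emph{admissible}.

Let $(x_\tau,a_\tau)$ be the trajectory under the Boltzmann policies, and let $\cF_\tau$ be the history up to $x_\tau$. A time subscript denotes evaluation along the trajectory. Put
\[
D_\tau=Q_\tau-V_\tau,\qquad Y_\tau=\sum_{k<\tau}r_k+V_\tau .
\]
The sequence $Y_0,\ Y_0+D_0,\ Y_1,\ Y_1+D_1,\dots,Y_T$ consists of successive conditional expectations of the total return. It is thus a martingale with values in $[0,b]$. Define
\[
A(T,b)=\sup\ \E\Big[\prod_{\tau=t}^{T-1}|1+D_\tau|\ \Big|\ x_t=x\Big],
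\]
where the supremum is over admissible problems, starting times $t$ and starting states $x$. Since $\E[\,|1+D_\tau|\mid\cF_\tau]\ge1$, we have $A\ge1$, and $A$ also bounds the expectation of a product that stops earlier.

\begin{lemma}\label{lem:A}
We always have $A(T,b)\le(1+b)^T$. If $b<b_*$, then $A(T,b)\le C/(b_*-b)$. If $0\le\delta\le1$, then $A(T,b_*+\delta)\le CT^{1/3}e^{C\delta^3T}$.
\end{lemma}

\begin{proof}
The first bound follows from $|D_\tau|\le b$. For the others, we may take $t=0$ by prefixing dummy states in which all actions are equivalent.

Suppose that, given $\cF_n$, the total return lies in $[\zeta,\zeta+b_*-2\epsilon]$, where $\zeta$ is $\cF_n$-measurable. Then
\[
u(Y_\tau-\zeta+\epsilon)\prod_{n\le k<\tau}|1+D_k|,\qquad n\le\tau\le T,
\]
is a supermartingale. Indeed, \eqref{eq:slack} and $S\ge0$ handle the choice of the action, and Jensen's inequality handles the transition. Since $u\ge c\epsilon$ on $[\epsilon,b_*-\epsilon]$,
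\begin{equation}\label{eq:tail}
\E\Big[\prod_{\tau=n}^{T-1}|1+D_\tau|\ \Big|\ \cF_n\Big]\le\frac C\epsilon\,u(Y_n-\zeta+\epsilon).
\end{equation}
The choice $n=0$, $\zeta=0$, $\epsilon=(b_*-b)/2$ proves the second bound.

Now let $b=b_*+\delta$ and $\epsilon=\delta+T^{-1/3}$, so that $\epsilon^3T\le4\delta^3T+4$. If $\epsilon>\epsilon_0$, the first bound gives $A\le e^{C\epsilon^3T}$, which suffices. Otherwise put $\sigma=b/b_*\le1+\epsilon$ and $n=\lceil3\epsilon(T+1)\rceil\le T$.

The payments from time $n$ on sum to at most $b(1-3\epsilon)\le b_*-2\epsilon$. Hence \eqref{eq:tail} applies with $\zeta=\sum_{k<n}r_k\le C\epsilon$. As $u$ is Lipschitz, $u(Y_n-\zeta+\epsilon)\le Cw(Y_n/\sigma)$. For the first $n$ steps, apply Lemma \ref{lem:step} with $v=Y_\tau/\sigma$ and $\Delta=D_\tau/\sigma$, together with the concavity of $w$. We obtain
\[
\E\prod_{\tau<T}|1+D_\tau|\le\frac C\epsilon\,\E\Big[w(Y_n/\sigma)\prod_{\tau<n}|1+D_\tau|\Big]\le\frac C\epsilon(1+C\epsilon^2)^n\le CT^{1/3}e^{C\epsilon^3T}.\qedhere
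\]
\end{proof}

\begin{lemma}\label{lem:contr}
We have $1/\ell(T,b)\le(b+2)\,T\,A(T,b)$.
\end{lemma}

\begin{proof}
Put $B=TA(T,b)$. MGE-FB iterates the map that sends a family of occupancy measures through a backward and a forward pass. We show that this map is $L(b+2)B$-Lipschitz for the distance $\max_{i,\tau}\|O_i^\tau-\overline O_i^\tau\|_1$. Banach's theorem then gives the result, since the Q-functions depend continuously on the occupancy measures.

Two inputs at distance $d$ give an agent running payments that differ by at most $Ld$. All problems on the segment between them are admissible. Let a dot denote the derivative in a direction with $|\dot r^\tau|\le1$ and $\dot r^T=0$. It suffices to prove $\|\dot O^t\|_1\le(b+2)B$.

Differentiation gives $\dot Q^\tau=\dot r^\tau+P\dot V^{\tau+1}$ and
\begin{equation}\label{eq:dV}
\dot V^\tau(x)=\sum_a\pi^\tau(a|x)\big(1+Q^\tau(x,a)-V^\tau(x)\big)\dot Q^\tau(x,a).
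\end{equation}
Therefore $\dot V^t(x)=\sum_{k=t}^{T-1}\E\big[\dot r_k\prod_{\tau=t}^k(1+D_\tau)\mid x_t=x\big]$. This implies $|\dot V^t|\le(T-t)A\le B$ and $|\dot Q^t|\le B$.

Let $\bar Q_\tau=\E[\dot Q_\tau|\cF_\tau]$. The derivative of $\log\pi^\tau(a_\tau|x_\tau)$ is the martingale difference $Z_\tau=\dot Q_\tau-\bar Q_\tau$. Hence
\[
\|\dot O^t\|_1\le\E\Big|\sum_{\tau<t}Z_\tau\Big|\le\sqrt\Sigma,\qquad\text{where }\ \Sigma=\sum_{\tau<T}\E Z_\tau^2 .
\]
By \eqref{eq:dV}, $\dot V_\tau=\bar Q_\tau+\E[D_\tau Z_\tau|\cF_\tau]$. Use Jensen's inequality and, twice, the bound $p^2-q^2\le2B|p-q|$ for $p,q\in[-B,B]$. This yields
\[
\E Z_\tau^2=\E\dot Q_\tau^2-\E\bar Q_\tau^2\le\E\dot V_{\tau+1}^2+2B-\E\dot V_\tau^2+2B\,\E|D_\tau Z_\tau| .
\]
The $D_\tau$ are among the increments of a martingale in $[0,b]$, so $\sum_\tau\E D_\tau^2\le b^2/4$. Summing over $\tau$ and applying Cauchy--Schwarz gives $\Sigma\le2B^2+bB\sqrt\Sigma$. Thus $\sqrt\Sigma\le(b+2)B$.
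\end{proof}

For the log-sum-exp value, $\dot V_\tau=\bar Q_\tau$. One can then take $B=T$ and omit the term $D_\tau Z_\tau$. This gives $\Sigma\le2T^2$, as claimed in Remark 1.

\subsection{Amplifiers}

An \emph{amplifier of span $\rho$} is a controlled Markov chain with finitely many actions on a finite set $\Gamma\subset[0,\rho]$, together with a starting point $v_0$. The points $0$ and $\rho$ belong to $\Gamma$ and are absorbing, and the other points are called interior. With $q(v,a)=\sum_{v'}P(v'|v,a)v'$ and $\pi(a|v)\propto e^{q(v,a)}$, we require
\begin{equation}\label{eq:amp}
\sum_a\pi(a|v)\,q(v,a)=v\qquad\text{for all }v\in\Gamma .
\end{equation}
Put $f(v)=v/\rho$. The \emph{matrix} and the \emph{gain} of the amplifier are
\[
K(v,v')=\sum_a\pi(a|v)\,|1+q(v,a)-v|\,P(v'|v,a),\qquad\gamma_n=(K^nf)(v_0).
\]
The trivial amplifier has $\Gamma=\{0,\rho\}$, $v_0=\rho$ and $\gamma_n=1$. To \emph{aim} at a point of $[0,\rho]$ means to move to one of its two neighbors in $\Gamma$, with that point as the mean.

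\begin{lemma}\label{lem:amp}
There are absolute constants $c,C,N_0$ such that for all integers $N\ge N_0$ and all $\sigma\ge1-1/N$, there is an amplifier of span $\sigma b_*$ with
\[
\gamma_n\ge\frac cN\sum_{k<n}\lambda^k\quad\text{for all }n,\qquad\text{where }\ \lambda=1+\frac{c(\sigma-1)_+}{N}-\frac C{N^2}\ge\frac12 .
\]
Its starting point is interior. The restriction of $K$ to the interior is irreducible and has Perron root at least $\lambda$.
\end{lemma}

\begin{proof}
Let $\eta=v_*/N$, $\Gamma_0=\{0,\eta,2\eta,\dots,v_*\}\cup\{b_*\}$ and $\Gamma=\sigma\Gamma_0$. In this proof, we label the point $\sigma v$ by $v$, so $f(v)=v/b_*$. The starting point is $v_*$. We take $N_0$ so large that $\eta\le1/4$, $v_*+\eta\le\bar v$ and $(1-1/N)s_0>1$.

At an interior point $v$, let $s=s(v)$. Choose $h\in[\eta-\eta^2,\eta]$ such that $(s/h)e^{-\sigma(s+h)}$ is rational, which is possible by continuity. \emph{Up} actions aim at $v+h$ and \emph{down} actions aim at $v-s$. Their numbers are in this rational ratio. By taking a common multiple, we use the same total number of actions at every point. The Boltzmann probabilities of going up and down are then $s/(s+h)$ and $h/(s+h)$, so \eqref{eq:amp} holds.

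Let $\tilde u$ be the piecewise linear interpolant of $u$ on $\Gamma_0$. Then $(Ku)(v)=\phi(\sigma)$, where, with $s$ and $h$ fixed,
\[
\phi(t)=\frac s{s+h}(1+th)\,\tilde u(v+h)+\frac h{s+h}|1-ts|\,\tilde u(v-s).
\]
If $v\le s_0$, the second term is zero. Otherwise $ts>1$ for all $t\ge1-1/N$. Hence $\phi$ is affine on this range, with slope
\[
\frac{sh}{s+h}\big(\tilde u(v+h)+\tilde u(v-s)\big)\asymp\eta\,u(v).
\]
Here we used $h\le s\le v$, and $\tilde u(z)\asymp u(z)\asymp z$ on $[0,\bar v]$.

We next show that $\phi(1)\ge(1-C\eta^2)u(v)$. With $u$ in place of $\tilde u$, the expression for $\phi(1)$ is at least $u(v)-S(v,h)$, by \eqref{eq:slack} and $S(v,-s)=0$. If $v\le1$, then $v+h\le s_0$ and \eqref{eq:S1} is an equality. If $v\ge1$, then $u(v)\ge c$, and \eqref{eq:S2} gives $S(v,h)\le Ch^2$. In both cases, $S(v,h)\le C\eta^2u(v)$.

It remains to bound the interpolation errors. On a cell $[z_0,z_0+\eta]$, we have $u(z)-\tilde u(z)\le C(z-z_0)(z_0+\eta-z)$, and $\tilde u=u$ on $[v_*,b_*]$. So the error at $v+h$ is at most $C\eta^3\le C\eta^2u(v)$. The error at $v-s$ is zero if $v\le s_0$, and is at most $C\eta^2\le C\eta^2u(v)$ otherwise. This proves the bound on $\phi(1)$. Combining it with the slope, we obtain $Ku\ge\lambda u$ on $\Gamma$.

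Let $\Delta\in\{h,-s\}$ be the aimed displacement. Since $f$ is linear and nonnegative,
\[
(Kf)(v)\ge\frac{\E[(1+\sigma\Delta)(v+\Delta)]}{b_*}=f(v)+\frac{\sigma sh}{b_*}\ge f(v)+\frac cN\,u(v).
\]
The resulting inequality $Kf\ge f+cu/N$ also holds at the absorbing points. Iterating it gives $K^nf\ge\frac cN\sum_{k<n}\lambda^ku$, which proves the bound on $\gamma_n$.

Finally, delete the interior points that cannot be reached from $v_*$. Up moves lead from every interior point to $v_*$, and every possible transition between interior points has a positive entry in $K$. So the restriction is irreducible, and $Ku\ge\lambda u$ bounds its Perron root.
\end{proof}

\subsection{From an Amplifier to a Game}\label{sec:game}

Fix an amplifier and an integer $1\le n\le T-2$, and put $T'=T-n-1$. After duplicating all actions if necessary, their number is even. We label half of them $+$ and half $-$.

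The \emph{signed amplifier} has states $(v,\varsigma)\in\Gamma\times\{\pm1\}$. The first coordinate moves as before, and the sign flips when the chosen action has $1+q(v,a)-v<0$. Let $\Phi$ be the backward step \eqref{eq:back} of this chain with zero payments, acting on value functions. It is smooth and commutes with the addition of constants. By \eqref{eq:amp}, it fixes the function $\iota(v,\varsigma)=v$. By \eqref{eq:dV}, its Jacobian $J$ at $\iota$ satisfies
\begin{equation}\label{eq:J}
J^k(\varsigma f)=\varsigma K^kf,\qquad\|J^k\|_\infty\le\|K^k\mathbf 1\|_\infty .
\end{equation}
Define
\[
F(z)=\tfrac18\big[W_z(v_0,+)-W_z(v_0,-)\big],\qquad W_z=\Phi^n(\iota+z\varsigma f).
\]
The function $F$ is smooth, it is odd by the symmetry between the signs, and $F'(0)=\gamma_n/4$.

\paragraph{Transitions:}
There are two agents, and $j$ denotes the opponent of $i$. Agent $i$ has its own initial state and three absorbing states $H_i^+,H_i^-,H_i^0$. Let $\varsigma$ be the label of its first action.
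\begin{itemize}
\item With probability $3/4$, it waits and then enters its \emph{opponent's} state $H_j^\varsigma$ at time $n+1$.
\item With probability $1/4$, it enters the signed amplifier at $(v_0,\varsigma)$ and makes $n$ moves there. If the last move would lead to $(v,\varsigma')$, it leads instead to $H_i^{\varsigma'}$ with probability $f(v)$, and to $H_i^0$ otherwise.
\end{itemize}
The waiting and amplifier states are private to the agent and carry a time counter. In total there are $O(n|\Gamma|)$ states.

\paragraph{Rewards:}
Let $\Psi(O_j(x))=\psi(O_j(x))$, where $|\psi|\le\varphi$ and $t\mapsto\psi(3/8+t)-\psi(3/8)$ is odd on $[-3/8,3/8]$. Put $p=\rho/(2(T-n))$. At $H_i^\pm$, agent $i$ has running reward $p-\psi(3/8)$ and final reward $p$. At $H_i^0$, it has running reward $-p-\psi(0)$ and final reward $-p$. Its other rewards are zero. We can take $\omega=p+\varphi$, so
\begin{equation}\label{eq:budget}
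2\xi=\rho\,\frac{T+1}{T-n}+4(T+1)\varphi .
\end{equation}

\paragraph{Responses:}
Let $m_j$ be the mean label of the first action of agent $j$, and let $o_j^\pm=O_j^{n+1}(H_j^\pm)\le1/4$. From time $n+1$ on, agent $j$ occupies $H_i^\pm$ with probability $\frac38(1\pm m_j)$. For agent $i$ at time $n+1$, the states $H_i^\pm$ and $H_i^0$ therefore have values $\rho/2\pm z$ and $-\rho/2$, where
\[
z=T'\big[\psi\big(\tfrac38(1+m_j)\big)-\psi\big(\tfrac38\big)\big].
\]
Up to an additive constant, the signed amplifier of agent $i$ thus has terminal value $\iota+z\varsigma f$. In its private states, the agent receives the constant $\psi(0)$. Comparing the Q-values of the two labels at its initial state gives its response
\begin{equation}\label{eq:resp}
m_i=\tanh\Big(F(z)+\tfrac38T'\big[\psi(o_j^+)-\psi(o_j^-)\big]\Big).
\end{equation}
Its policies inside the amplifier depend only on $z$. Hence all its occupancy measures are continuous functions of $(m_i,z)$.

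\begin{lemma}\label{lem:game}
If $1\le n\le T-2$ and an amplifier has span $\rho<b\,(T-n)/(T+1)$ and gain $\gamma_n>0$, then $\ell(T,b)\le11/(T'\gamma_n)$. This is witnessed by a game with at least three solutions and a cycle of period two.
\end{lemma}

\begin{proof}
Let $L=11/(T'\gamma_n)$, and let $\psi(o)$ be $-L(o-3/8)$ clipped to $[-\varphi,\varphi]$. Choose $0<\varphi\le L/8$ so small that \eqref{eq:budget} is at most $b$. Then $\psi$ is $L$-Lipschitz and constant on $[0,1/4]$. So \eqref{eq:resp} becomes $m_i=G(m_j)$, where $G$ is continuous and odd, $|G|<1$, and
\[
G'(0)=-\tfrac3{32}LT'\gamma_n=-\tfrac{33}{32}.
\]
By the intermediate value theorem, $G(m)=-m$ for some $m\in(0,1)$. The pairs $(m_1,m_2)=(0,0)$, $(m,-m)$ and $(-m,m)$ give three solutions. Started from policies with $(m_1,m_2)=(m,m)$, MGE-FB alternates between $(-m,-m)$ and $(m,m)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

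The lower bounds follow from Lemmas \ref{lem:A} and \ref{lem:contr}. For (i), note that $A(T,b)\le A(T,b_*)\le CT^{1/3}$, and combine this with $A(T,b)\le C/(b_*-b)$.

For the upper bound in (i), put $\theta=b_*-b+T^{-1/3}$. The trivial amplifier with small span and $n=1$ gives $\ell\le33/T$. This settles the case $\theta>1/(2N_0)$. Otherwise, take
\[
N=\lfloor1/(2\theta)\rfloor,\qquad\sigma=1-1/N,\qquad n=N^2\le T^{2/3}/4 .
\]
The span condition of Lemma \ref{lem:game} holds because $\frac b{b_*}\cdot\frac{T-n}{T+1}\ge1-\theta>\sigma$. In Lemma \ref{lem:amp}, we have $\lambda^k\ge c$ for $k\le N^2$, so $\gamma_n\ge cN$. Hence $\ell\le C/(TN)\le C\theta/T$.

For the upper bound in (ii), suppose first that $\delta^3T\le20$. Then $\ell(T,b)\le\ell(T,b_*)\le CT^{-4/3}$ is enough. Otherwise $\delta T\ge20$, and we take
\[
\sigma b_*=b_*+\delta/2,\qquad n=\lfloor\delta T/20\rfloor,\qquad N=\lceil C_1/\delta\rceil .
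\]
The span condition holds because $b(n+1)/(T+1)<\delta/2$. If the absolute constant $C_1$ is large enough, then $N\ge N_0$ and $\lambda\ge1+c\delta^2$. By the inequality of arithmetic and geometric means,
\[
\gamma_n\ge\frac{cn}N\,\lambda^{(n-1)/2}\ge c\,\delta^2T\,e^{c\delta^3T}\ge c\,T^{1/3}e^{c\delta^3T}.
\]
Since $T'\ge T/2$, Lemma \ref{lem:game} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:large}}

The first claim follows from Lemmas \ref{lem:A} and \ref{lem:contr}. It gives $\log(1/\ell)\le(1+o(1))T\log b$.

For the converse, fix $\alpha\in(0,1)$. Apply Lemma \ref{lem:amp} with $N=N_0$ and span $\alpha b/2$, and let $n=\lfloor(1-\alpha)T\rfloor$. For large $b$ and $T$, Lemma \ref{lem:game} applies and $\lambda\ge c\alpha b$. Thus $1/\ell\ge c(c\alpha b)^{n-1}$, and $\log(1/\ell)\ge(1-\alpha-o(1))T\log b$. Now let $\alpha\to0$.\qed

\subsection{Proof of Theorem \ref{thm:linear}}

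In this proof, constants may depend on $b$ but not on $T$ or $n$.

\paragraph{The amplifier:}
We need an amplifier of span $\rho<b$, with an interior starting point, whose matrix is irreducible on the interior and has Perron root $\Lambda>1$ there. Lemma \ref{lem:amp} provides one if we fix $1<\sigma<b/b_*$ and take $N$ large.

If $b>9/2$, we use instead $\Gamma=\{0,9/4,9/2\}$ with two actions. At $v_0=9/4$, they aim at $9/4+h$ and $1/4$, where $he^h=2e^{-2}$. Note that $0<h<1/4$. Their Boltzmann probabilities are $2/(2+h)$ and $h/(2+h)$, so \eqref{eq:amp} holds, and
\[
\Lambda=\frac{2(1+h)(1-4h/9)+h/9}{2+h}=1+\frac{2h(1-4h)}{9(2+h)}>1 .
\]

\paragraph{Amplification to constant size:}
Let $\nu$ be the positive right Perron vector, extended by zero to the absorbing points, so that $K\nu=\Lambda\nu$. Since $f\ge c\nu$, we have $\gamma_n\ge c\Lambda^n$. Since $K\mathbf 1\le\mathbf 1+C\nu$, iteration and \eqref{eq:J} give $\|J^k\|_\infty\le C_1\Lambda^k$.

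Let $z=\theta\Lambda^{-n}$ and $E_k=\Phi^k(\iota+z\varsigma f)-\iota$. By smoothness, $\|E_{k+1}-JE_k\|_\infty\le C_2\|E_k\|_\infty^2$ whenever $\|E_k\|_\infty\le1$. Suppose that $2C_1\theta\le1$, that $k\le n$, and that $\|E_t\|_\infty\le2C_1z\Lambda^t$ for all $t<k$. Then
\[
\|E_k-J^kE_0\|_\infty\le\sum_{t<k}C_1\Lambda^{k-1-t}\,C_2\,(2C_1z\Lambda^t)^2\le C_3(z\Lambda^k)^2 .
\]
If also $C_3\theta\le C_1$, this implies $\|E_k\|_\infty\le2C_1z\Lambda^k$. By induction, the estimate holds at $k=n$, and so $4F(z)\ge z\gamma_n-C_3\theta^2\ge c\theta-C_3\theta^2$. We can therefore fix $\theta,\alpha>0$ such that
\[
F(\theta\Lambda^{-n})\ge2\alpha\qquad\text{for every }n .
\]

\paragraph{The two solutions:}
Fix $0<\chi<1-\rho/b$, and put $n=\lfloor\chi T\rfloor$ and $m_0=\frac12\tanh\alpha$. Use the game of Section \ref{sec:game} with $\psi(o)=-Lo$ and $\varphi=L$. Choose $L$ so that $\mu=\frac38LT'$ satisfies $\mu m_0=\theta\Lambda^{-n}$. For large $T$, we have $L\le e^{-cT}$ and $\mu\le\alpha$, and \eqref{eq:budget} is at most $b$. The game has $O(T)$ states.

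With $d_j=o_j^+-o_j^-$, equation \eqref{eq:resp} reads
\[
m_i=-\tanh\big(F(\mu m_j)+\mu d_j\big).
\]
The response is thus described by a continuous map $\mathcal G:(m_j,d_j)\mapsto(m_i,d_i)$ from $[-1,1]^2$ to itself. It is the same for both agents, and it is odd by the symmetry between the signs.

When $m=m_0$, the first coordinate of $-\mathcal G(m,d)$ is at least $\tanh\alpha>m_0$. Replace the first coordinate of $-\mathcal G$ by its maximum with $m_0$. The resulting map sends $[m_0,1]\times[-1,1]$ to itself, so it has a fixed point $(m,d)$ by Brouwer's theorem. This point cannot have $m=m_0$. Hence the maximum is inactive there, and $\mathcal G(m,d)=-(m,d)$ with $m>m_0$.

Assigning $(m,d)$ to one agent and $-(m,d)$ to the other gives a solution, in either order. In these two solutions, the laws of the first action of agent 1 are at total variation distance $m>m_0$. Finally, initialize each agent with its Q-functions from the solution in which it has $(m,d)$. Then both agents alternate between $-(m,d)$ and $(m,d)$ under MGE-FB.\qed

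\end{document}
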